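# POSITION-DEPENDENT DIRECTION CHOICE FOR HIT-AND-RUN: NEARLY LINEAR MIXING ON EVERY CONVEX BODY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hit-and-Run samples from a region by moving repeatedly to a random point on a chord through the current point. Kaufman and Smith asked how much its convergence can be accelerated by the choice of directions. We answer this question, in the worst case over regions, for the uniform distribution on a bounded open convex set in $\mathbb R^n$. We consider reversible direction rules, which may depend on the current point and may decline to move. Every such region admits a rule with spectral gap at least $c/n$ that is within $\epsilon$ of uniformity after $O(n\log^2 n+n\log(1/\epsilon))$ iterations from every starting point. On the ball, no reversible rule has a gap above $1/n$. Dependence on position is essential. On some regions every fixed direction distribution has gap $O(1/n^2)$, and on some regions every fixed distribution needs exponentially many iterations from its worst start. The main tool is a localization inequality for vector-valued functions. The rules are obtained by duality, and we bound the number of iterations, not the cost of generating a direction.

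## 1 Introduction

We study direction choice for Hit-and-Run when the target is the uniform distribution $G$ on a bounded open convex region $S\subset\mathbb R^n$, $n\ge2$. This section recalls the problem, states the results, and outlines the method. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from one occurrence to the next.

### 1.1 The direction choice problem

Write $x^0,x^1,\dots$ for the iterates when directions are chosen according to $H$. Kaufman and Smith [11] measured convergence by the worst-start error

$$d_H(m)=\sup_{x\in S}\ \sup_A\ \bigl|\Pr(x^m\in A\mid x^0=x)-G(A)\bigr|.$$

They bounded this error through the infimum of the transition density and found the direction distribution that optimizes the bound. For centrally symmetric convex regions their optimum gives

$$d_H(m)\le\Bigl(1-\frac1{n2^{n-1}}\Bigr)^{m-1}.$$

They stressed that this optimizes a bound rather than the actual rate. That leaves open how fast direction choice can really make the algorithm converge.

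### 1.2 Results

We keep the Hit-and-Run step, so each move goes to a uniform point of a full chord and there is no acceptance test. We let the direction distribution depend on the current point, subject to reversibility with respect to $G$. A rule may also decline to choose a direction, and such an idle step counts as an iteration.

Our main result, Theorem 13, provides for every bounded open convex $S$ a rule of this kind with

$$d_H(m)\le e^{C\log^2n}\Bigl(1-\frac cn\Bigr)^m. \tag{1}$$

Neither the shape of $S$ nor the distance from the starting point to the boundary enters (1). The rate $c/n$ is best possible, because every reversible rule on the ball has $d_H(m)\ge\frac14(1-1/n)^m$.

Table 1 compares these rules with *fixed* direction distributions, meaning those that do not depend on position. In each entry the directions are optimized for the region, and the region is then chosen to be worst.

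Table 1: The limits of direction choice for uniform sampling on convex regions

| Directions | Inverse spectral gap | Iterations until $d_H(m)\le1/10$ |
|---|---|---|
| Fixed | at least $cn^2$ | at least $e^{cn}$ for large $n$ |
| Position-dependent, reversible | between $n$ and $Cn$ | between $cn$ and $Cn\log^2n$ |

By duality, the bound on the gap is equivalent to the following inequality, proved in Theorem 7. Let $F$ be a continuous map from $\bar S$ into a Euclidean space of any dimension, and let $q\ge0$ be continuous on $\bar S$. *If on every chord the variance of $F$ is at most the mean of $q$, then the variance of $F$ on $S$ is at most $Cn$ times the mean of $q$ on $S$.*

Sections 3 and 4 set up the duality, and Section 5 proves the inequality. Section 6 passes from the gap to (1), and Section 7 gives the lower bounds.

## 2 Related methods

### 2.1 Hit-and-Run with fixed directions

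Smith [21] proved convergence for uniformly distributed directions, the Hypersphere Directions (HD) algorithm. Lovász [14] proved polynomial mixing from a warm start. Lovász and Vempala [16] treated arbitrary interior starting points, with a bound that grows as the point approaches the boundary.

Chen and Eldan [5] obtained nearly quadratic dependence on $n$ for isotropic bodies and warm starts; see also Zhang [22]. Kook and Vempala [13] showed that if $S$ contains a unit ball, the gap of HD is at least $c/(n^2C_{\rm PI})$, where $C_{\rm PI}$ is the Poincaré constant of $G$. In isotropic position this is at least $c/(n^2\log n)$. Example 2 below shows that no choice of fixed distribution, and hence no affine preprocessing, can improve on order $n^{-2}$ for all regions.

### 2.2 Position-dependent moves

Choosing a line with probabilities that depend on the current point is part of the general framework of Andersen and Diaconis [1]. There the step distribution is adjusted to compensate, whereas here it must remain uniform. Paul et al. [18] combine position-dependent Hit-and-Run proposals with a Metropolis filter. Dikin walks also use local geometry and a filter. Their weighted versions mix on polytopes in nearly $n^2$ steps from a warm start [6].

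Optimizing a spectral gap over transition probabilities is the fastest mixing chain problem of Boyd, Diaconis, and Xiao [4]. Our Theorem 2 is the analogue for chords of the known dual of that problem, in which a graph is embedded in Euclidean space (see Roch [19]).

### 2.3 Localization

The localization method of Lovász and Simonovits [15] and Kannan, Lovász, and Simonovits [10] reduces scalar integral inequalities to weighted segments. We use it in the form given by Klartag [12]. It does not directly prove our inequality, for two reasons. It can balance only one component of $F$ at a time, and its segments are neither uniformly weighted nor full chords.

Elboim and Klartag [7] study the related problem of finding a line that has a long intersection with a given set of large measure. They observe that the outer shell of a ball admits no such line, which is the obstruction behind Example 1. They also announce a lower bound for general convex bodies obtained by localization.

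## 3 Hit-and-Run with a Direction Rule

Let $V$ be Lebesgue measure and $B$ the closed unit ball. For a probability measure $\mu$ and a function $F$ with values in a Euclidean space, write $\mu(F)=\int F\,d\mu$ and $\operatorname{Var}_\mu F=\mu(\|F-\mu(F)\|^2)$. We will often use two elementary facts:

$$\mu\le M\nu\ \Longrightarrow\ \operatorname{Var}_\mu F\le M\operatorname{Var}_\nu F,\qquad\quad \operatorname{Var}_\mu F\le2\operatorname{Var}_\mu F'+2\mu(\|F-F'\|^2).$$

A *chord* is a nonempty intersection of $S$ with a line. For a chord, segment, or interval $\ell$, let $U_\ell$ be the uniform distribution on $\ell$ and $\operatorname{Var}_\ell$ the corresponding variance. A *direction rule* $H$ assigns measurably to each $x\in S$ a measure $H(x,\cdot)$, of total mass at most one, on the chords through $x$. Choosing such a chord is the same as choosing a direction up to sign.

**Hit-and-Run with rule $H$**

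1) Take any $x^0\in S$ and set $m=0$.
2) Draw a chord $\ell$ from $H(x^m,\cdot)$. With the remaining probability, draw no chord.
3) If a chord was drawn, draw $x^{m+1}$ from $U_\ell$. Otherwise set $x^{m+1}=x^m$.
4) Increase $m$ by one and return to step 2.

Let $P_H$ be the transition kernel. The rule is *reversible* if $G(dx)P_H(x,dy)$ is symmetric. Its *Dirichlet form* is then $\langle f,(I-P_H)f\rangle$ in $L^2(G)$. Its *spectral gap* $\gamma(H)$ is the infimum of this form over all $f$ with $\operatorname{Var}_Gf=1$. Fixed direction distributions are reversible rules, and so are mixtures of reversible rules.

A *design* is a measure $\Lambda$ on chords such that $\int U_\ell\,\Lambda(d\ell)\le G$. We put

$$D_\Lambda(f)=\int\operatorname{Var}_\ell f\ \Lambda(d\ell).$$

This quadratic form satisfies $0\le D_\Lambda(f)\le G(f^2)$, so it is continuous on $L^2(G)$. The first lemma identifies reversible rules with designs. Its positivity statement is known for HD [20].

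**Lemma 1** *Suppose that a rule $H$ and a measure $\Lambda$ satisfy*

$$G(dx)H(x,d\ell)=\Lambda(d\ell)U_\ell(dx). \tag{2}$$

*Then $\Lambda$ is a design, $H$ is reversible with Dirichlet form $D_\Lambda$, and $P_H$ is positive semidefinite. Every design, and every reversible rule, belongs to such a pair.*

**Proof:** Let $r(x)$ be the mass of $H(x,\cdot)$. By (2), $\int U_\ell\,\Lambda(d\ell)=rG\le G$, and

$$G(dx)P_H(x,dy)=\int U_\ell(dx)U_\ell(dy)\,\Lambda(d\ell)+(1-r(x))G(dx)\delta_x(dy).$$

This measure is symmetric. It also gives

$$\langle f,P_Hf\rangle=\int U_\ell(f)^2\,\Lambda(d\ell)+G((1-r)f^2)=G(f^2)-D_\Lambda(f),$$

and the middle expression is nonnegative.

Given a design, disintegrate the right side of (2) with respect to $x$ to obtain $H$, and put $H=0$ on the exceptional null set.

Given a reversible rule, start from $x^0\sim G$ and restrict to the event that a chord $\ell$ is drawn. Let $\Lambda$ be the distribution of $\ell$ on this event. Almost surely $x^0\ne x^1$, and $\ell$ is a symmetric function of these two points. Hence $(x^0,\ell)$ and $(x^1,\ell)$ have the same distribution, which is (2). ■

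## 4 Optimizing the Spectral Gap

The direction choice problem now reads

$$\text{(P)}\qquad\text{Find }\ \gamma^*(S)=\sup\{\gamma(H): H\text{ a reversible rule on }S\}.$$

Let $F=(f_1,\dots,f_k):\bar S\to\mathbb R^k$ and $q:\bar S\to[0,\infty)$ be continuous, with $k$ arbitrary. We call $(F,q)$ a *test pair* if

$$\operatorname{Var}_\ell F\le U_\ell(q)\qquad\text{for every chord }\ell. \tag{3}$$

We state the duality for a general functional, since Section 6 needs more than the variance.

**Theorem 2** *Let $\Psi:C(\bar S)\to\mathbb R$ satisfy $\Psi(tf)=t^2\Psi(f)$ for $t>0$. The following are equivalent.*

*i) Some design $\Lambda$ has $D_\Lambda(f)\ge\Psi(f)$ for all $f\in C(\bar S)$.*

*ii) Every test pair has $\sum_j\Psi(f_j)\le G(q)$.*

**Proof:** Integrating (3) against $\Lambda$ shows that i) implies ii).

Assume ii). Represent chords by their pairs of endpoints, and let $\mathcal X$ be the closure of this set in $\partial S\times\partial S$. For continuous $F$ and $q$, the quantities $\operatorname{Var}_\ell F$ and $U_\ell(q)$ extend continuously to $\mathcal X$. Adjoin an isolated point $*$ at which both are zero. As $F$ and $q\ge0$ range over all continuous functions, the functions

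$$\ell\ \longmapsto\ \operatorname{Var}_\ell F-U_\ell(q)+G(q)-\sum_j\Psi(f_j) \tag{4}$$

form a convex cone in $C(\mathcal X\cup\{*\})$. Addition in this cone corresponds to concatenating the maps $F$ and adding the functions $q$.

Suppose that (4) were everywhere negative for some $F$ and $q$. Its value at $*$ shows that $a=\sum_j\Psi(f_j)-G(q)$ is positive. By compactness, $(F,q+a')$ is then a test pair for some $0\le a'<a$. This contradicts ii).

The cone is therefore disjoint from the open convex cone of negative functions. By the Hahn–Banach and Riesz theorems, some probability measure gives every function (4) a nonnegative integral. Let $\Lambda$ be its restriction to $\mathcal X$. Taking $q=0$ gives $D_\Lambda\ge\Psi$, and taking $F=0$ gives $\int U_\ell\,\Lambda(d\ell)\le G$ on $\bar S$.

An element of $\mathcal X$ that is not a chord is a segment or point contained in $\partial S$. Since $G(\partial S)=0$, these elements carry no mass. Thus $\Lambda$ is a design. ■

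Taking $\Psi$ to be a multiple of $\operatorname{Var}_G$, and using the density of $C(\bar S)$ in $L^2(G)$, we obtain

**Corollary 3** *The supremum in (P) is attained, and*

$$\gamma^*(S)=\inf\Bigl\{\frac{G(q)}{\operatorname{Var}_GF}:\ (F,q)\text{ a test pair with }F\text{ nonconstant}\Bigr\}.$$

## 5 The Gap of an Optimal Direction Rule

Fix a test pair $(F,q)$. We extend (3) first from chords to weighted segments, and then to families of parallel sections.

We need a one-dimensional fact, proved as Proposition 1 in Appendix A. For an interval $I$, let $\lambda I$ be the concentric interval $\lambda$ times as long. Let $p$ be a positive log-concave probability density on a bounded open interval $T$. Then there are closed intervals $I_i$ and positive weights $w_i$ such that $24I_i\subset T$, the density $p$ varies by at most a factor $C$ on each $I_i$, and

$$\sum_iw_iU_{24I_i}\le Cp,\qquad\quad \operatorname{Var}_p\phi\le C\sum_iw_i\operatorname{Var}_{I_i}\phi \tag{5}$$

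for all bounded measurable vector-valued $\phi$. The first inequality then also holds for $I_i$ and $8I_i$ in place of $24I_i$.

A *needle* is either a point mass in $S$ or a probability measure with a positive log-concave density on an open segment contained in $S$. A needle may be far shorter than the chord containing it. The next lemma therefore uses chords that cross the needle obliquely and leave $S$ before passing its ends.

**Lemma 4** *There is a bounded continuous $Q\ge0$ on $S$ such that $G(Q)\le CG(q)$ and*

$$\operatorname{Var}_\nu F\le\nu(Q)\qquad\text{for every needle }\nu.$$

**Proof:** Call the last coordinate direction vertical. For a function $g$, let $\bar g(x)$ be its mean on the vertical chord through $x$. Put $e=\|F-\bar F\|^2$. By (3), $\bar e\le\bar q$. It suffices to prove

$$\operatorname{Var}_\nu\bar F\le C\nu(\bar q), \tag{6}$$

because then $Q=2C\bar q+2e$ has both required properties. For point masses and vertical needles the left side of (6) is zero.

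For any other needle, use affine coordinates $(t,s)$ on the vertical plane containing it. Here $s$ is vertical, and $t$ has density $p$ on an interval $T$ under $\nu$. Over $T$, the section of $S$ is $\{a(t)<s<b(t)\}$, with $a$ convex and $b$ concave. The height $h=b-a$ is positive and concave. On this plane $\bar F$ and $\bar q$ depend only on $t$.

Let $I$ be one of the intervals in (5). Rescale $t$ so that $8I=[0,1]$ and $I=[7/16,9/16]$. Subtract an affine function of $t$ from $s$ so that $a(0)=a(1)=0$. Since $h$ is positive and concave on $24I=[-1,2]$, it varies by at most a factor 2 on $[0,1]$. Consequently

$$a(t)\le0,\qquad b(t)\ge\min\{h(0),h(1)\}\ge h(1)/2,\qquad 0\le t\le1.$$

For $\tau\in[5/16,7/16]$, let $\ell_\tau$ be the chord on the line $s=2h(1)(t-\tau)$. This line is inside $S$ for $\tau<t<\tau+1/4$. It is below the section at $t=0$ and above it at $t=1$. The $t$-range of the whole chord therefore lies in $[0,1]$, has length at least $1/4$, and contains the interior of $I$. Hence

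$$\operatorname{Var}_I\bar F\le8\operatorname{Var}_{\ell_\tau}\bar F\le16\operatorname{Var}_{\ell_\tau}F+16U_{\ell_\tau}(e)\le16U_{\ell_\tau}(q+e).$$

The uniform average of $U_{\ell_\tau}$ over $\tau$ is supported in $0\le t\le1$. Its density with respect to $dt\,ds$ is at most $8\cdot4/(2h(1))\le32/h(t)$. Averaging the last display gives

$$\operatorname{Var}_I\bar F\le512\,U_{8I}(\bar q+\bar e)\le1024\,U_{8I}(\bar q).$$

Summing with the weights in (5) proves (6). ■

By a *piece* we mean a nonempty convex subset of $S$ that is open in its affine hull. We use the following case of the localization theorem [12, Theorem 1.2]. *If $\mu$ is uniform on a piece and $\psi$ is bounded and measurable with $\mu(\psi)=0$, then $\mu$ is a mixture of needles $\nu$ with $\nu(\psi)=0$.* For pieces of dimension at most one this is trivial.

**Lemma 5** *Let $\mu$ be uniform on a piece, and let $\mu'\le M\mu$ be a probability measure. There is a coupling of $X\sim\mu$ and $X'\sim\mu'$ with*

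$$E\|F(X)-F(X')\|^2\le(M+1)\mu(Q).$$

**Proof:** Write $\mu'=g\mu$ with $0\le g\le M$, and localize with $\psi=g-1$. For each needle $\nu$ in the mixture, $g\nu$ is a probability measure. Draw $\nu$, and then draw $X\sim\nu$ and $X'\sim g\nu$ independently. These points have the required distributions. Given $\nu$, the mean of $\|F(X)-F(X')\|^2$ is

$$\operatorname{Var}_\nu F+\nu\bigl(g\|F-\nu(F)\|^2\bigr)\le(M+1)\nu(Q).\qquad■$$

Thus the mean of $F$ on a piece changes little under any bounded reweighting, whatever the dimension of the range of $F$. To compare parallel sections, it is therefore enough to join them by segments that cover a constant fraction of each.

**Lemma 6** *Let $\mu$ be uniform on a piece $L$, and let $t$ be a nonconstant affine function on $L$. Then*

$$\operatorname{Var}_\mu\bigl(E_\mu[F\mid t]\bigr)\le C\mu(Q).$$

**Proof:** If $L$ is a segment, this is Lemma 4. Otherwise let $\mu_t$ be uniform on the section $L_t$ at level $t$. The density $p$ of $t$ is proportional to the volume of $L_t$, and it is log-concave by the Brunn–Minkowski inequality. Let $I=[t_0,t_1]$ be one of the intervals in (5).

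We use McCann's displacement interpolation [17]. The uniform distributions on bounded open convex sets $K_0,K_1\subset\mathbb R^d$ have a coupling $(Y_0,Y_1)$ such that, for each $\lambda\in[0,1]$, the density of $(1-\lambda)Y_0+\lambda Y_1$ is at most $1/\min\{V(K_0),V(K_1)\}$. This follows from the displacement convexity of the integral of the $r$th power of the density, on letting $r\to\infty$.

Apply this to $L_{t_0}$ and $L_{t_1}$, and let $X_t$ be the point at level $t$ on the segment joining the coupled points. By convexity $X_t\in L_t$. Since $p$ varies by a bounded factor on $I$, the distribution $\mu_t'$ of $X_t$ satisfies $\mu'_t\le C\mu_t$. Lemma 5 gives

$$\|\mu_t(F)-\mu'_t(F)\|^2\le C\mu_t(Q).$$

On the other hand, Jensen's inequality and Lemma 4, applied to each joining segment, give

$$\operatorname{Var}_I\bigl(t\mapsto\mu'_t(F)\bigr)\le E\operatorname{Var}_I\bigl(t\mapsto F(X_t)\bigr)\le\int EQ(X_t)\,U_I(dt)\le C\int\mu_t(Q)\,U_I(dt).$$

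Together these show that $\operatorname{Var}_I(t\mapsto\mu_t(F))\le C\int\mu_t(Q)\,U_I(dt)$. Summing with the weights in (5) completes the proof. ■

**Theorem 7** *Let $S\subset\mathbb R^n$ be bounded, open, and convex, with $n\ge2$. Then*

*i) Every test pair satisfies $\operatorname{Var}_GF\le Cn\,G(q)$.*

*ii) There is a reversible direction rule on $S$ with spectral gap at least $c/n$.*

**Proof:** Let $X\sim G$ and $F_i=E[F(X)\mid X_1,\dots,X_i]$. Given its first $i-1$ coordinates, $X$ is uniform on a piece. Apply Lemma 6 to that piece with $t=x_i$, and average. This gives $E\|F_i-F_{i-1}\|^2\le CG(Q)$. Martingale increments are orthogonal, so

$$\operatorname{Var}_GF=\sum_{i=1}^nE\|F_i-F_{i-1}\|^2\le Cn\,G(Q)\le Cn\,G(q).$$

Part ii) follows from Corollary 3. ■

## 6 Convergence from Every Starting Point

A gap of $c/n$ does not by itself give (1). An initial density of size $n^{Cn}$ would cost order $n^2\log n$ iterations, and the gap gives no uniform control of points arbitrarily close to the boundary. We treat these two difficulties in turn.

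Affine maps preserve chords and uniform distributions. By John's theorem we may therefore assume throughout this section that $B\subset\bar S\subset nB$.

### 6.1 Leaving small sets

**Lemma 8** *There is a design $\Lambda$ such that $D_\Lambda(f)\ge(c/n)\operatorname{Var}_Gf$ for all $f\in L^2(G)$, and*

$$D_\Lambda(f)\ge c\min\Bigl\{1,\frac y{n\log n}\Bigr\}G(f^2)\qquad\text{whenever }G(f\ne0)\le e^{-y}\text{ and }y\ge18. \tag{7}$$

**Proof:** Put $\theta=1-1/n$, $r=n^{-3/2}$, and $\eta=r/(2n)$. Then $\theta^{-n}\le4$, and $x+[-r,r]^n\subset S$ for every $x\in\theta S$. Let $N$ be the least integer with $2^N>(4n^2/\eta)^n$, so that $N\le Cn\log n$.

*A partition.* Begin with the box $(-n,n)^n$. Cut each current box $R$ perpendicular to a longest side, at the place that halves the volume of $R\cap S$. After $N$ rounds we have, up to a null set, a partition of $S$ into *cells* of probability $2^{-N}$. Call a cell *inner* if it meets $\theta S$.

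We claim that the box of an inner cell has all sides at most $\eta$. Suppose not, and take a point $x\in\theta S$ in the cell. Each cut leading to the cell divided a side longer than $\eta$. The set $R\cap S$ being halved contained $R\cap(x+[-r,r]^n)$, so its width along that side was at least $\eta$.

A hyperplane that halves a convex set leaves at least the fraction $1-2^{-1/n}\ge1/(2n)$ of its width on each side. Indeed, the part within a fraction $\lambda$ of the width from one end contains a copy of the set scaled by $\lambda$. Hence every side of the final box is at least $\eta/(2n)$. Intersecting this box with $x+[-r,r]^n$ shows that the cell has volume at least $(\eta/2n)^n$. But its volume is at most $2^{-N}(2n)^n$, which is smaller. This proves the claim.

*The design.* Let $E_N$ denote averaging over cells, and let $\operatorname{Var}_L$ denote variance under the uniform distribution on a cell $L$. Write $\operatorname{Ent}g=G(g\log g)-G(g)\log G(g)$, and define

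$$\Psi(f)=\frac{\operatorname{Var}_Gf}n+\frac{\operatorname{Ent}E_N(f^2)}N+\sum_{L\text{ inner}}G(L)\operatorname{Var}_Lf+\int\bigl(f(x)-f(\theta x)\bigr)^2G(dx).$$

We show that for any test pair, each of the four terms, summed over the components of $F$, is at most $CG(q)$. For the first term this is Theorem 7.

For the second, consider one cut. Let $\mu$ be uniform on the set being halved, and let $\mu_+,\mu_-\le2\mu$ be uniform on the halves. Lemma 5 and the triangle inequality in $L^2$ give

$$\sum_j\Bigl(\sqrt{\mu_\pm(f_j^2)}-\sqrt{\mu(f_j^2)}\Bigr)^2\le3\mu(Q).$$

A function taking the values $a^2$ and $b^2$ with equal probabilities has entropy at most $(a-b)^2/2$ [9]. By the chain rule for entropy, each round of cuts therefore contributes at most $6G(Q)$ to $\sum_j\operatorname{Ent}E_N(f_j^2)$. There are $N$ rounds.

For the third, fix $z\ne0$. Compare both $F(x)$ and $F(x+z)$ with the mean of $F$ on their common chord. By (3),

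$$\int_{S\cap(S-z)}\|F(x)-F(x+z)\|^2\,G(dx)\le4G(q).$$

Let $Z$ be uniform on $[-r/2,r/2]^n$. As $x$ ranges over an inner cell $L$, the cubes $x+[-r/2,r/2]^n$ lie in $S$ and contain a common box of relative volume at least $(1-\eta/r)^n\ge1/2$. Let $v_L$ be the mean of $F$ on this common box. Then $\|F(x)-v_L\|^2\le2E\|F(x)-F(x+Z)\|^2$ for $x\in L$. So the third term is at most $8G(q)$.

For the fourth, decompose $G$ along rays from the origin. Each conditional distribution $\nu$ is a needle with density proportional to $\|x\|^{n-1}$, and its image under $x\mapsto\theta x$ is at most $4\nu$. Comparing both $F(x)$ and $F(\theta x)$ with $\nu(F)$ bounds the fourth term by $10G(Q)$.

Theorem 2 now gives a design with $D_\Lambda\ge c\Psi$. Both sides are continuous on $L^2(G)$, so the inequality holds there. In particular the gap bound holds.

*Small supports.* Suppose that $G(f\ne0)\le e^{-y}$. Let $A$ be the union of the cells more than half filled by $\{f\ne0\}$, so that $G(A)\le2e^{-y}$. Apply the entropy inequality $G(g\phi)\le\operatorname{Ent}g+G(g)\log G(e^\phi)$ with $g=E_N(f^2)$ and $\phi=y1_A$. It gives

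$$y\int_Af^2\,dG\le N\Psi(f)+G(f^2)\log3.$$

On every other cell $L$, the mean of $f^2$ is at most $2\operatorname{Var}_Lf$, by the Cauchy–Schwarz inequality. Hence

$$G(f^2)\le2\Psi(f)+8\int_{\theta S}f^2\,dG\le18\Psi(f)+\frac8y\bigl(N\Psi(f)+G(f^2)\log3\bigr).$$

For $y\ge18$ we have $8(\log3)/y<1/2$. Thus $G(f^2)\le(36+16N/y)\Psi(f)$, which proves (7). ■

The next lemma is the spectral profile argument of Goel, Montenegro, and Tetali [8].

**Lemma 9** *Let $\Lambda$ be as in Lemma 8. Let a reversible rule have Dirichlet form at least $\alpha D_\Lambda$, where $0<\alpha\le1$. Suppose that the distribution of $x^0$ is at most $MG$, and let $0<\epsilon<1/2$. Then $x^m$ is within $\epsilon$ of $G$ in total variation whenever*

$$m\ge C\alpha^{-1}\bigl(\log M+n\log^2n+n\log(1/\epsilon)\bigr).$$

**Proof:** Let $g_m$ be the density of $x^m$ with respect to $G$, and put $\chi_m=G(g_m^2)$ and $y_m=\log\chi_m$. Since $P_H$ is a positive semidefinite contraction,

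$$\chi_{m+1}\le\langle g_m,P_Hg_m\rangle\le\chi_m-\alpha D_\Lambda(g_m). \tag{8}$$

The function $f=(g_m-\chi_m/4)_+$ satisfies $G(f\ne0)\le4/\chi_m$, $G(f^2)\ge\chi_m/2$, and $D_\Lambda(f)\le D_\Lambda(g_m)$. While $y_m\ge20$, (7) and (8) therefore give

$$y_{m+1}\le y_m-c\alpha\min\{1,\ y_m/(n\log n)\}.$$

As $y_0\le\log M$, we reach $y_m\le20$ within $C\alpha^{-1}(\log M+n\log^2n)$ iterations. From then on we use the gap, which with (8) gives $\chi_{m+1}-1\le(1-c\alpha/n)(\chi_m-1)$. The total variation distance is at most $\sqrt{\chi_m-1}$. ■

### 6.2 Leaving the boundary

We now construct two explicit rules. Their estimates hold at every point of $S$, with no exceptional null set.

**Lemma 10** *Let $g$ be positive and concave on $S$, and let $x$ lie on a chord $\ell$. Then $U_\ell\{g\le\lambda g(x)\}\le\lambda$ for $0<\lambda<1$, and $U_\ell(g^{-1/2})\le2g(x)^{-1/2}$.*

**Proof:** On each side of $x$, the function $g$ is at least the linear function that equals $g(x)$ at $x$ and vanishes at the endpoint. So under $U_\ell$, the ratio $g/g(x)$ stochastically dominates a uniform variable on $(0,1)$. ■

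Write $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$, and let $Y$ be the projection of $S$ on $\mathbb R^{n-1}$. For $\|z\|\le1/2$ in $\mathbb R^{n-1}$ and $\xi\in\partial Y$, let $\Pi(z,\xi)$ be the vertical plane with affine coordinates

$$(\rho,s)\ \longmapsto\ \bigl(z+(1-\rho)(\xi-z),\ s\bigr).$$

Its section of $S$ is $\{a(\rho)<s<b(\rho)\}$, over an open interval that begins at $\rho=0$ and extends beyond $\rho=1$. As before, $h=b-a$.

For fixed $z$, each point with $y\ne z$ has one representation $(\xi,\rho,s)$ with $\rho<1$ and one with $\rho>1$. In either case polar coordinates give

$$dy=|1-\rho|^{n-2}\,d\rho\ \kappa_z(d\xi) \tag{9}$$

for the same finite measure $\kappa_z$ on $\partial Y$. Denote the value $\rho<1$ by $\rho_z(x)$, and put $\rho_z(x)=1$ if $y=z$. This *depth* is positive and concave on $S$. Points above $z$ have $\rho_0\ge1/2$, so concavity gives $\rho_z\le2\rho_0$.

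The first rule moves the chain from arbitrarily small depth to depth of order $\delta=(4n)^{-n}$.

**Lemma 11** *There is a reversible rule $H_1$ that moves each $x$ with $\rho_0(x)\le\delta/4$ into $\{\rho_0>\delta/4\}$ with probability at least $1/36$.*

**Proof:** In each plane $\Pi(z,\xi)$, subtract an affine function of $\rho$ from $s$ so that $a=-b$ at $\rho=\delta$ and at $\rho=2\delta$. Put $h_0=h(\delta)$. Since $b$ is concave and $b(2\delta)>0$, we have $b\le2b(\delta)=h_0$ on $(0,\delta]$. Likewise $a\ge-h_0$ there. Consider the chords on the lines

$$s=\alpha+\beta(\rho-\delta)/\delta,\qquad|\alpha|<h_0/2,\quad|\beta|\le3h_0. \tag{10}$$

Define a measure on pairs consisting of such a chord and a point on it by

$$h_0^{-1}\,\kappa_z(d\xi)\,d\alpha\,d\beta\,d\rho,$$

averaged over $z$ uniform in $\{\|z\|\le1/2\}$. Given the chord, the point is uniform on it.

Replace the variable $\alpha$ by $s$ and use (9). The measure becomes $V(dx)J(x,d\ell)$, where $J(x,\cdot)$ is defined for every $x$ as follows. For each of the two representations of $x$, give the lines (10) through $x$ the measure $|1-\rho|^{2-n}h_0^{-1}d\beta$. Add these two measures and average over $z$.

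One representation contributes mass at most

$$|1-\rho|^{2-n}\min\{6,\ \delta/|\rho-\delta|\}.$$

At most one representation has $\rho\le1/n$, and its contribution is at most $6e<17$. If $\rho>1/n$, the contribution is at most $2n\delta\,(2n/\|y-z\|)^{n-2}$, because $\|\xi-z\|\le2n$. The mean of $\|y-z\|^{2-n}$ over $z$ is largest at $y=0$, where it equals $(n-1)2^{n-2}$. The mass of $J(x,\cdot)$ is therefore at most $17+4n^2(4n)^{n-2}\delta<18$. Thus $H_1=J/18$ is a rule, and it is reversible by Lemma 1.

Suppose that $\rho_0(x)\le\delta/4$. For every $z$ we then have $\rho=\rho_z(x)\le\delta/2$ and $|s|\le h_0$. Every line from $x$ to a point $(\delta,\alpha)$ with $|\alpha|<h_0/2$ has $|\beta|\le3h_0$. This representation consequently contributes mass at least $\delta/(\delta-\rho)\ge1$, and a chord is drawn with probability at least $1/18$.

Every chord (10) contains a point with $\rho_z=\delta$, and hence with $\rho_0\ge\delta/2$. By Lemma 10, the new point has $\rho_0>\delta/4$ with probability at least $1/2$. ■

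The second rule tends to increase a small depth by a constant factor. Let $H_0$ be the rule that always chooses the vertical chord, write $P_i$ for $P_{H_i}$, and put $\varphi=\rho_0^{-1/2}$. Then $P_0\varphi=\varphi$. By Lemma 10, $P_H\varphi\le2\varphi$ for every rule $H$.

**Lemma 12** *There is a reversible rule $H_2$ with $P_0P_2\varphi\le(1-c)\varphi+4\sqrt n$ everywhere on $S$.*

**Proof:** Work in the plane $\Pi(0,\xi)$. Since $h$ is positive and concave, $g(\rho)=h(\rho)/(1-\rho)$ is nondecreasing on $(0,1)$. For $0<\tau<1/(4n)$, let $\ell_\tau$ be the chord from $(\tau,a(\tau))$ to $(4\tau,b(4\tau))$. Let $\sigma$ be its slope and $s(\tau,\rho)$ its height at $\rho\in(\tau,4\tau)$. All derivatives below are right derivatives.

Convexity of $a$ and concavity of $b$ give $\sigma-a'(\tau)\ge h(4\tau)/(3\tau)$ and $\sigma-b'(4\tau)\ge h(\tau)/(3\tau)$. With $\lambda=(\rho-\tau)/(3\tau)$, it follows that

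$$-\partial_\tau s=(1-\lambda)\bigl(\sigma-a'(\tau)\bigr)+4\lambda\bigl(\sigma-b'(4\tau)\bigr)\ge\frac{\min\{h(\tau),h(4\tau)\}}{3\tau}\ge\frac{g(\tau)}{6\tau}.$$

So $s(\cdot,\rho)$ is locally Lipschitz and strictly decreasing, and the chords $\ell_\tau$ are disjoint. At a point of $\ell_\tau$, let $H_2$ choose $\ell_\tau$ with probability

$$\frac{g(\tau)}{24\,\tau\,(1-\rho)^{n-2}\,|\partial_\tau s|}\le\frac14\Bigl(1-\frac1n\Bigr)^{2-n}<1.$$

In all other cases $H_2$ chooses no chord. By (9), $V(dx)H_2(x,d\ell)$ equals $\frac{g(\tau)}{24\tau}\,\kappa_0(d\xi)\,d\tau\,d\rho$. This is uniform along each chord, so $H_2$ is reversible.

The mean of $\varphi$ on $\ell_\tau$ is $\frac23\tau^{-1/2}$. At depth $\rho<1/(4n)$ we therefore have

$$P_0P_2\varphi-\varphi=\frac1{24h(\rho)(1-\rho)^{n-2}}\int_{\rho/4}^{\rho}g(\tau)\Bigl[\tfrac23\tau^{-1/2}-\rho^{-1/2}\Bigr]\frac{d\tau}\tau.$$

The bracket changes from positive to negative at $\tau=4\rho/9$. As $g$ is nondecreasing, the integral is at most

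$$g(4\rho/9)\bigl(\tfrac43-\log4\bigr)\rho^{-1/2}.$$

Here $\frac43-\log4<0$, and $g(4\rho/9)\ge h(4\rho/9)\ge\frac49h(\rho)$. Thus $P_0P_2\varphi\le(1-c)\varphi$. At depth $\rho\ge1/(4n)$ we have $P_0P_2\varphi\le2\varphi\le4\sqrt n$. ■

### 6.3 The combined rule

The main result follows by mixing these rules.

**Theorem 13** *Let $S\subset\mathbb R^n$ be bounded, open, and convex, with $n\ge2$, and let $G$ be uniform on $S$. There is a reversible direction rule $H$ with $\gamma(H)\ge c/n$ such that, for all $0<\epsilon<1/2$,*

$$d_H(m)\le\epsilon\qquad\text{whenever}\qquad m\ge Cn\bigl(\log^2n+\log(1/\epsilon)\bigr).$$

**Proof:** Let $H_\Lambda$ be a rule for the design of Lemma 8, and let $H_{\rm HD}$ choose uniform directions. For a small absolute constant $\omega>0$, put

$$H=(1-\omega-\omega^2)H_0+\omega H_2+\tfrac13\omega^2(H_1+H_\Lambda+H_{\rm HD}).$$

This rule is reversible, and its Dirichlet form is at least $\frac13\omega^2D_\Lambda$. The gap bound follows. We regard the components used in successive iterations as independent random labels.

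*A drift inequality.* Write $P=P_H=(1-\omega')P_0+\omega'R$, where $\omega'=\omega+\omega^2$ and $R$ is the kernel of a rule. The function $\psi=P\varphi=(1-\omega')\varphi+\omega'R\varphi$ lies between $(1-\omega')\varphi$ and $(1+\omega')\varphi$. With the constant $c$ of Lemma 12,

$$P_0\psi\le(1-c\omega+\omega^2)\varphi+4\sqrt n,\qquad R\psi\le(1+\omega')R\varphi\le R\varphi+2\omega'\varphi.$$

Therefore

$$P\psi\le\psi-\bigl[(1-\omega')(c\omega-\omega^2)-2\omega'^2\bigr]\varphi+4\sqrt n.$$

Fix $\omega$ so small that the bracket is positive. Since $\psi$ and $\varphi$ are comparable, iteration gives

$$P^m\varphi\le C\bigl((1-c)^m\varphi+\sqrt n\bigr). \tag{11}$$

*Reaching moderate depth.* Fix any starting point, and assume for now that $\epsilon\le1/10$. Let $k=\lceil C\log(1/\epsilon)\rceil$ and $m_1=\lceil Cn\log n\rceil$, with $C$ large. Let $T$ be the first time at which $\rho_0>\delta/4$. By Lemma 11,

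$$\Pr(T>k)\le(1-\omega^2/108)^k\le\epsilon.$$

We have $\varphi(x^T)\le2\delta^{-1/2}$. By (11) and the strong Markov property, $E[\varphi(x^j);\,T\le k]\le C\sqrt n$ for every $j\ge k+m_1$.

Consider the $k$ times $j=k+m_1+2i$, where $0\le i<k$. By Markov's inequality, outside an event of probability $2\epsilon$ we have $\varphi(x^j)\le Ck\sqrt n/\epsilon$ at all these times. In that case $\rho_0(x^j)\ge\rho_*$ at all of them, where $\rho_*=(\epsilon/n)^C$.

*Acquiring a bounded density.* Let $j$ be the first of these times at which the next two labels are $H_0$ and then $H_{\rm HD}$. Such a time exists except with probability $(1-c)^k\le\epsilon$. Condition on all the labels and on $x^j$, and suppose that $\rho=\rho_0(x^j)\ge\rho_*$.

The vertical chord through $x^j$ contains a point $(1-\rho)v$ with $v\in\bar S$. Since $B\subset\bar S$, this point is at distance at least $\rho$ from $\partial S$. Distance to the boundary is concave. By Lemma 10, $x^{j+1}$ is therefore at distance at least $\epsilon\rho_*$ from $\partial S$, except with probability $\epsilon$.

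The next chord $\ell$ then has length $|\ell|\ge2\epsilon\rho_*$. So the next step has length at least $r=\epsilon^2\rho_*$, except with probability $\epsilon$. For steps of that length, the HD transition density satisfies

$$\frac2{nV(B)\,\|x^{j+2}-x^{j+1}\|^{n-1}\,|\ell|}\le\frac1{V(B)r^n}.$$

Relative to $G$ this is at most $(n/r)^n$. Each component of $H$ preserves $G$, so the bound persists at later times.

Removing the conditioning, we find that the distribution of $x^{3k+m_1}$ dominates a measure that has mass at least $1-5\epsilon$ and is at most $(n/r)^nG$. After normalization this measure is at most $MG$, with $\log M\le Cn\log(n/\epsilon)$. By Lemma 9, the total error is at most $6\epsilon$ after $Cn(\log^2n+\log(1/\epsilon))$ or more further iterations. No constant depends on the starting point. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. ■

Solving for $\epsilon$ and adjusting the constants gives (1).

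## 7 Comparison of Fixed and Position-Dependent Direction Choice

The first example shows that the order $1/n$ in Theorems 7 and 13 cannot be improved.

**Example 1** Let $S$ be the open unit ball, $F(x)=x$, and $q(x)=(1-\|x\|^2)/2$. On a chord of half-length $a$, both $\operatorname{Var}_\ell F$ and $U_\ell(q)$ equal $a^2/3$. So $(F,q)$ is a test pair. Since $G(q)=1/(n+2)$ and $\operatorname{Var}_GF=n/(n+2)$, Corollary 3 gives $\gamma^*(S)\le1/n$.

Now take any reversible rule and let $x^0\sim G$. The same test pair shows that $E\langle x^0,x^1\rangle\ge(1-1/n)E\|x^0\|^2$. As $P_H$ is positive semidefinite, Jensen's inequality for its spectral measure gives

$$E\langle x^0,x^m\rangle\ge\Bigl(1-\frac1n\Bigr)^m\frac n{n+2}.$$

For each $x\in S$, the function $\langle x,\cdot\rangle$ has mean zero under $G$ and oscillation at most 2. The left side is therefore at most $2d_H(m)$. Hence $d_H(m)\ge\frac14(1-1/n)^m$. ■

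The next two examples show that neither theorem holds for fixed direction distributions, even ones tailored to the region.

**Example 2** Ball [2] proved that in every dimension there is a convex body of volume one whose orthogonal projections on hyperplanes all have $(n-1)$-dimensional volume at least $c\sqrt n$. Let $S$ be its interior.

Fix a direction $u$. The length $h$ of the chords parallel to $u$ is a nonnegative concave function on the projection of $S$ on $u^\perp$. Let $\operatorname{av}$ denote the uniform average over this projection, so that $\operatorname{av}h\le C/\sqrt n$. Berwald's inequality [3] for nonnegative concave functions implies $\operatorname{av}(h^3)\le6(\operatorname{av}h)^3$. The chord parallel to $u$ through a uniform point of $S$ thus has mean squared length

$$\operatorname{av}(h^3)/\operatorname{av}h\le C/n.$$

This holds for every $u$. For any fixed distribution $H$, the Dirichlet forms of the $n$ coordinate functions therefore sum to at most $C/n$. Their variances sum to at least $cn$, because a ball minimizes that sum among sets of volume one. Hence $\gamma(H)\le C/n^2$. ■

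**Example 3** For large $n$, random choice gives $N\ge e^{cn}$ unit vectors $v_i$ that span $\mathbb R^n$ and satisfy $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$. Let $S$ be the interior of the convex hull of the points $\pm v_i$.

For any of these points $w\ne v_i$, we have $\langle v_i-w,v_i\rangle\ge0.9$ and $\|v_i-w\|\le2$. So a line through $v_i$ can meet $\bar S$ in a second point only if its unit direction lies in

$$D_i=\{u:|\langle u,v_i\rangle|\ge0.45\}.$$

Suppose that a unit vector $u$ lies in $k$ of the sets $D_i$. Summing the corresponding vectors with suitable signs gives $0.45k\le(k+k^2/10)^{1/2}$, so $k\le9$. Every fixed distribution $H$ therefore has $H(D_i)\le9/N$ for some $i$.

For $u\notin D_i$, compactness shows that the chord through $x$ in direction $u$ shrinks to $v_i$ as $x\to v_i$. By induction, if the first $m$ directions are fixed and lie outside $D_i$, then $x^m\to v_i$ as $x^0\to v_i$, whatever points are chosen on the chords. Apply Fatou's lemma to the probability that $x^m$ lies in a small neighborhood of $v_i$, and let the neighborhood shrink. This gives

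$$d_H(m)\ge(1-9e^{-cn})^m.$$

Thus the exponential dependence on dimension in the bound of [11] cannot be avoided for all convex regions by any fixed distribution. On this same region, Theorem 13 needs only $Cn\log^2n$ iterations. ■

## 8 Conclusion

For uniform sampling on convex regions, the value of direction choice depends on whether the directions may vary with position. With fixed distributions, some regions have inverse gap of order at least $n^2$, and some have exponential worst-start mixing time. With reversible position-dependent rules, the optimal inverse gap has order exactly $n$ in the worst case, and $O(n\log^2n)$ iterations suffice from every point. Up to a constant factor in the gap, the ball is the hardest convex region once directions are chosen well.

The design of Lemma 8 comes from a separation argument, and we have not shown that its directions can be generated cheaply. The results therefore do not lower the oracle complexity of sampling. They do show that adaptive schemes which learn a single direction distribution can give up a factor of $n$ in the gap, and they provide a benchmark for schemes that learn local ones. We leave open whether the factor $\log^2n$ and the idle steps can be removed, and whether the results extend to log-concave targets.

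## Appendix A Covering a log-concave density by intervals

The proof of (5) combines a Whitney-type covering with a discrete Hardy inequality. Both are standard devices.

**Proposition 1** *Let $p$ be a positive log-concave probability density on a bounded open interval $T$. There are closed intervals $I_i$ and weights $w_i>0$, $i\in\mathbb Z$, such that $24I_i\subset T$, the density $p$ varies by at most a factor $C$ on each $I_i$, and (5) holds.*

**Proof:** Here "comparable" means equal up to an absolute constant factor. Let $\Phi$ be the distribution function of $p$. The function $J(u)=p(\Phi^{-1}(u))$ is positive and concave on $(0,1)$, since its right derivative $(\log p)'(\Phi^{-1}(u))$ is nonincreasing. Hence $J(u)/u$ is nonincreasing and $J(u)/(1-u)$ is nondecreasing.

For $j\in\mathbb Z$, let $t_j=\Phi^{-1}(2^j/(1+2^j))$ and $A_j=[t_j,t_{j+1}]$. Both $\Phi$ and $1-\Phi$ vary by at most a factor 2 on $A_j$, and therefore so does $p$. The probability of $A_j$ is comparable to $2^{-|j|}$. It follows that neighboring intervals $A_j$ have comparable lengths.

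Divide each $A_j$ into $K$ equal intervals. List all of these in order as $E_i$, $i\in\mathbb Z$, with $E_i\subset A_{\lfloor i/K\rfloor}$. Put

$$I_i=E_i\cup E_{i+1},\qquad w_i=2^{-|i|/K}.$$

If $K$ is a sufficiently large absolute constant, then $24I_i\subset A_{j-1}\cup A_j\cup A_{j+1}$ for $j=\lfloor i/K\rfloor$. So the intervals $24I_i$ lie in $T$ and have bounded overlap, and $p$ is comparable to $w_i/|I_i|$ on $24I_i$. This proves everything except the variance inequality.

Let $v_i=U_{E_i}(\phi)$. Then

$$\operatorname{Var}_p\phi\le\int\|\phi-v_0\|^2p\,dt\le C\sum_iw_i\bigl(\operatorname{Var}_{E_i}\phi+\|v_i-v_0\|^2\bigr).$$

For $i>0$,

$$w_i^{1/2}\|v_i-v_0\|\le\sum_{l=0}^{i-1}2^{-(i-l)/(2K)}\,w_l^{1/2}\|v_{l+1}-v_l\|,$$

and there is a similar bound for $i<0$. Young's convolution inequality gives

$$\sum_iw_i\|v_i-v_0\|^2\le C\sum_iw_i\|v_{i+1}-v_i\|^2.$$

Finally, $E_i$ and $E_{i+1}$ have comparable lengths, so $\operatorname{Var}_{E_i}\phi+\|v_{i+1}-v_i\|^2\le C\operatorname{Var}_{I_i}\phi$. Combining these estimates proves the second inequality in (5). ■
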